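# Retrace: mean curvature and the query complexity of black-box adversarial attacks

Claude

*Autonomous unpublished manuscript*

## Abstract

Geometric decision-based attacks such as GeoDA are motivated by the small mean curvature of decision boundaries. Their guarantees, however, are local and do not involve the mean curvature. We show that this quantity determines the query complexity of finding a *globally* minimal $\ell_2$ perturbation from top-1 labels.

Let a sample in $\mathbb R^d$ lie within distance $r$ of a boundary with worst-case curvature $\kappa$ and mean curvature at most $h\le\kappa$. When $\kappa r$ is bounded by a constant below 1, the complexity at fixed accuracy is $(1+hr)^d$ up to polynomial factors. For $hr=O(1/d)$, our attack reaches accuracy $\varepsilon$ with $O(d\log(d/\varepsilon))$ queries and no starting point. This is essentially the cost of attacking a linear classifier, although every principal curvature may be of order $1/r$. The attack follows a random walk until the label changes, and then carries an adversarial direction back along the walk.

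For $\kappa r>1$, we prove that small mean curvature no longer suffices. Adding a bound on the sum of squared curvatures restores a complexity linear in $d$, also for multi-class boundaries with junctions.

## 1. Introduction

A decision-based attack sees only the label that a classifier assigns to each query, and seeks the smallest perturbation that changes the label of a sample. Rahmati, Moosavi-Dezfooli, Frossard and Dai [1] based their attack, GeoDA, on the empirical finding that decision boundaries have low *mean* curvature near the data. This is much weaker than flatness. Principal curvatures of both signs occur in trained networks [2, 3], and they cancel in the mean.

The convergence theorem of [1] assumes instead that $\kappa r<1$, where $\kappa$ is the worst-case curvature. Its proof also needs the iterates to lie within $1/\kappa$ of the sample. In high dimension, finding one such adversarial point is the main difficulty, since a random ray meets even a hyperplane only at distance of order $r\sqrt d$. This leaves open the question behind the framework: does low mean curvature allow an attacker to find the minimal perturbation with few queries?

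We answer it with three results.

- **It does when $\kappa r<1$.** For mean curvature $O(1/(dr))$, we find a globally near-minimal perturbation with $O(d\log(d/\varepsilon))$ queries. Only an upper bound on the mean curvature is needed, and only in a neighborhood of the sample (Theorem 1).
- **The dependence on both curvatures is sharp.** The factor $(1+hr)^d$ in our general bound is necessary, and so is the term $d\log(1/\varepsilon)$ (Theorem 3). For any fixed $\kappa r>1$, exponentially many queries are needed even with $h=0$. A small two-sided bound on the mean curvature does not suffice either, once $\kappa r$ is a large constant (Theorem 4).
- **Sparse curvature can replace $\kappa r<1$.** If the boundaries between pairs of classes bend strongly in only a bounded number of directions, then $O(d)$ queries suffice for any fixed accuracy, curvature bound and number of classes (Theorem 2).

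## 2. Related work

Lowd and Meek [4] posed the problem of near-optimal evasion and treated linear classifiers. Nelson et al. [5] gave efficient algorithms for a convex adversarial region with a known starting point. They also showed that the $\ell_2$ problem can need exponentially many queries when the clean region is convex; see also [6]. Głuch and Urbanke [7] derived lower bounds from the entropy of the decision boundary. Our lower bounds use the counting and hidden-cap arguments of this literature, applied to instances with controlled curvature.

For general smooth boundaries, the guarantees we know of are local or concern gradient estimates. HopSkipJump [8] converges to a stationary point when given exact gradients. Sign-OPT [9] has a rate of convergence to stationarity. The recent analysis in [10] bounds the alignment with the sign of the gradient. None of these results compares the output with the global minimum.

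Our curvature $\kappa$ is that of Fawzi, Moosavi-Dezfooli and Frossard [11]. Their estimate of robustness along a random direction requires $\kappa r=O(1/d)$. We impose this scale on the mean curvature only, and allow $\kappa$ to be of order $d$ times larger. Georgiev, Franken and Mukherjee [12] used Brownian hitting probabilities to describe decision boundaries and related them to curvature, but did not use the paths to minimize perturbations.

The relation between mean curvature and the Laplacian of the distance function is classical [13, 14]. So is the idea of following a solution along a path of problems [15]. Our contribution is to use the random walk as that path, and to prove that the normal needs to be re-estimated only logarithmically many times along it.

## 3. Problem statement

Let $d\ge3$. Given a sample $x\in\mathbb R^d$, let $\mathcal A$ be the closed set of inputs whose label differs from that of $x$, with ties counted as adversarial. Its boundary is $\mathcal B$. A query reveals whether a chosen point of $\mathbb R^d$ lies in $\mathcal A$.

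Write $r^*=\operatorname{dist}(x,\mathcal A)>0$. The attacker knows a bound $r\ge r^*$ and the curvature bounds below. It must output an **$\varepsilon$-minimal example**, that is, a point $y\in\mathcal A$ with
$$\|y-x\|\le r^*+\varepsilon r.$$

A point $y\in\mathcal B$ is **$\kappa$-regular** if $\mathcal B$ is a $C^2$ hypersurface near $y$ and has a unit normal $w(y)$ such that, with $R=1/\kappa$:

- the closed ball of radius $R$ centered at $y+Rw(y)$, called the *inner ball*, lies in $\mathcal A$;
- the open ball of radius $R$ centered at $y-Rw(y)$, called the *outer ball*, misses $\mathcal A$.

The principal curvatures $\kappa_1,\dots,\kappa_{d-1}$ are the eigenvalues of $-dw$, so they are positive when $\mathcal A$ is a ball. The **mean curvature** is their average.

As an example, take the hyperboloid $\|p\|^2-\|q\|^2=R^2$ with $p,q\in\mathbb R^{d/2}$. It is $1/R$-regular. At its waist every principal curvature equals $\pm1/R$, but its mean curvature is $O(1/(dR))$ everywhere.

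**Normalization.** In Sections 4 and 5.1 we assume $\kappa r\le\lambda$ for a fixed $\lambda\in[1/2,1)$, and that the mean curvature is at most $h\ge0$. After increasing $\kappa$ and rescaling, we may take $\kappa=1$, $r=\lambda$ and $h\le1$. We set
$$g=(1-\lambda)/4,\qquad H=(d-1)h.$$
In these sections and their proofs, $C$ and $c$ denote positive constants that depend only on $\lambda$.

Let $s$ be the signed distance to $\mathcal B$, positive outside $\mathcal A$. A point $z$ with $|s(z)|<1$ has a unique nearest boundary point $\pi(z)$, and we write $w(z)=w(\pi(z))$. The mean curvature enters through the following relations, recalled in Appendix A:
$$\nabla s=-w,\qquad \Delta s\le\frac{H}{1+hs}\le H\qquad(0\le s<1).\tag{1}$$

## 4. The estimator

We use the sign estimator of [1] with a different choice of covariance. Given a unit vector $u$ that approximates the normal, we *reduce* the variance along $u$. This is the localization idea of margin-based active learning [16].

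For $\beta\in(0,1]$, put $M=I-(1-\beta)uu^T$. Draw independent $\xi_1,\dots,\xi_N\sim\mathcal N(0,I)$. Let $\rho_i=1$ if $y+\sigma M\xi_i\in\mathcal A$, and $\rho_i=-1$ otherwise. The estimate $\hat w$ is the unit vector in the direction of $M^{-1}\sum_i\rho_i\xi_i$.

**Lemma 1.** *Let $y^\circ$ be a $1$-regular boundary point whose normal $w$ satisfies $\|w-(w\cdot u)u\|\le\beta$. For $\zeta,\delta\in(0,1)$, set*
$$N=\lceil C\zeta^{-2}(d+\log(1/\delta))\rceil,\qquad \sigma=\beta\Big(\frac{\delta}{2N(d+3)}\Big)^2.$$
*If $\|y-y^\circ\|\le\sigma^2$, then $\|\hat w-w\|\le\zeta\beta$ with probability at least $1-\delta$.*

*Proof.* See Appendix B. ∎

For $\beta=1$ the condition on $u$ is vacuous.

**Local descent.** The routine $\mathrm{Descent}(z,y)$ takes a clean point $z$ and an adversarial point $y$. Set
$$E_k=(1-g/8)^k,\qquad \beta_k=\min\{1,4\sqrt{E_k/g}\},\qquad \zeta=g^{3/2}/32,$$
and let $\sigma_k$ be the corresponding value in Lemma 1. Iteration $k=0,1,\dots$ has three steps:

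1. Bisect the segment $[z,y]$ to get $y_k\in\mathcal A$ within $\sigma_k^2$ of a boundary point on the segment.
2. Compute a normal estimate $u_k$ at $y_k$, using $\beta_k$ and the prior $u_{k-1}$. No prior is needed at first, since $\beta_0=1$.
3. Set $y\leftarrow y_k+u_k$.

This is the update of [8] with its step size fixed at the radius of curvature.

**Lemma 2.** *Suppose $\|y-z\|\le1-g$ and all boundary points within distance $2$ of $z$ are $1$-regular. Iterations $0,\dots,k$ use at most $C(k+1)(d+k+\log(1/\delta))$ queries. With probability at least $1-(k+1)\delta$, they give $y_k\in\mathcal A$ and $u_k$ with*
$$\|y_k-z\|\le s(z)+2E_k,\qquad \|u_k-w(z)\|\le2\sqrt{E_k/g}.$$

*Proof.* See Appendix C. ∎

It remains to find one adversarial point within $1-g$ of the sample.

## 5. Attacks along a random walk (Retrace)

### 5.1. Low mean curvature

By (1), the distance from a Brownian particle to the boundary has upward drift at most $H/2$. When $H$ is bounded, the particle has a constant chance of reaching $\mathcal B$ before that distance comes close to $1$. It may end at distance of order $\sqrt d$ from $x$, yet its nearest boundary point is unique throughout the path. The attacker knows the path, and can follow that boundary point backwards to $x$.

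Most backward steps need only one query, because
$$0<s(z)\le1-3g,\quad \|u-w(z)\|\le g\quad\Longrightarrow\quad z+(1-2g)u\in\mathcal A.\tag{2}$$
Indeed, this point is within $g+(s(z)+2g)\le1$ of the center $z+(s(z)+1)w(z)$ of an inner ball.

The parameters of the attack are
$$\tau=\frac{c}{d+H^2},\quad n=\lceil1/\tau\rceil+2,\quad p=\frac{g^2}{(1+hr)^{d-2}},\quad m=\lceil C(1+H)(\log d+H^2)\rceil.$$

> **Algorithm 1: Retrace**
>
> Run at most $\lceil C/p\rceil$ independent trials of the following form.
>
> 1. Put $z_0=x$ and $z_i=z_{i-1}+\sqrt\tau\,\xi_i$, with independent $\xi_i\sim\mathcal N(0,I)$. Query these points until the first adversarial one, $z_j$. Abandon the trial if there is none with $j\le n$.
> 2. Set $y\leftarrow z_j$. For $i=j-1,\dots,0$:
>    - If $i=j-1$ or $z_i+(1-2g)u\notin\mathcal A$, replace $u$ by the normal that $\mathrm{Descent}(z_i,y)$ computes to accuracy $g/2$. Abandon the trial if this would be call number $m+1$.
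>    - Set $y\leftarrow z_i+(1-2g)u$.
> 3. If $y\in\mathcal A$, run $\mathrm{Descent}(x,y)$ until $2E_k\le\varepsilon r$, output $y_k$, and stop.
>
> Every call to Descent is cut off at the query budget of Lemma 2, whether or not the hypothesis of that lemma holds.

**Convergence guarantees.** We state the main result in the original units.

**Theorem 1.** *For every $\lambda<1$ there is a constant $C$ with the following property. Suppose $\kappa r\le\lambda$, and every boundary point within $C\sqrt d\,r$ of $x$ is $\kappa$-regular with mean curvature at most $h\ge0$. For $2^{-d}\le\varepsilon\le1/2$, Algorithm 1 outputs an $\varepsilon$-minimal example with probability at least $2/3$, using at most*
$$C\,(1+dhr)^3\,(1+hr)^d\,d\log d\;+\;C\,d\log(1/\varepsilon)$$
*queries. For $hr=O(1/d)$, this is $O(d\log(d/\varepsilon))$.*

The proof rests on three lemmas. We realize the walk as $z_i=B_{i\tau}$, where $B$ is a Brownian motion started at $x$. Put $a=\sqrt\tau$ and $D=C\sqrt d$. Let $T$ be the minimum of $1$ and the first time at which $B$ is outside
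$$U=\{z:\ a<s(z)<1-3g,\ \|z-x\|<D\}.$$

**Lemma 3 (reaching the boundary).** $\mathbb P(s(B_T)\le a)\ge3p/4$.

**Lemma 4 (few changes of normal).** *With probability at least $1-p/4$, the interval $[0,T)$ splits into at most $m-1$ intervals, on each of which any two values of $w(B_t)$ differ by at most $g/2$.*

**Lemma 5 (observing a crossing).** *Let $t'$ be the multiple of $\tau$ in $[T+\tau,T+2\tau)$. Condition on a path up to time $T$ with $s(B_T)\le a$. With probability at least an absolute constant $c_0>0$, we have $B_{t'}\in\mathcal A$ and $\|B_t-B_T\|\le g$ for all $t\in[T,t']$.*

*Proof.* Appendix D proves the three lemmas, and Appendix E deduces the theorem. ∎

**Distribution of the queries.** For bounded $H$, the walk has $O(d)$ steps, each of constant length. The bound on $\kappa$ alone would let the normal turn by a constant angle at every step, at a total cost of order $d^2$ queries. Lemma 4 reduces the number of estimates to $O(\log d)$. The reason is that turning of the normal forces a downward drift of $\log s(B_t)$, and $\log s$ has a range of only $O(\log d)$ on $U$. The proof needs no bound on derivatives of the curvature.

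### 5.2. Several classes (sparse curvature case)

The boundary of a multi-class classifier has junctions, where it is not regular. As in [11], we therefore place the assumptions on the pairwise boundaries. Write $\mathcal A=\mathcal A_1\cup\dots\cup\mathcal A_L$, where $\mathcal A_k$ is the set on which competing class $k$ scores at least as high as the class of $x$.

**Theorem 2.** *Suppose $r/2\le r^*\le r$, and let $K\ge1$. Suppose that every point of every $\partial\mathcal A_k$ is $\kappa$-regular for $\mathcal A_k$, with*
$$\kappa r\le K,\qquad r\Big|\sum_i\kappa_i\Big|\le K,\qquad r^2\sum_i\kappa_i^2\le K^2.$$
*For $0<\varepsilon\le1/2$, an $\varepsilon$-minimal example can be found with probability at least $2/3$ using at most*
$$d\cdot\exp\big((K\varepsilon^{-1}\log 2L)^{C}\big)$$
*queries, where $C$ is an absolute constant.*

*Proof.* See Appendix F. ∎

The hypothesis allows a few principal curvatures much larger than $1/r$ when the others are close to zero. A profile of this sparse shape is reported in [2]. No retracing is needed here: on a rare event whose probability does not depend on $d$, the normal at the end of a short walk already points in a nearly optimal direction.

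## 6. Lower bounds

The following bounds hold for all randomized adaptive attacks that succeed with probability at least $2/3$. All instances are smooth and $\kappa$-regular everywhere.

**Theorem 3.** *Let $0\le h\le\kappa$ and $0<\varepsilon\le1/4$. Finding an $\varepsilon$-minimal example for all $\kappa$-regular boundaries with mean curvature in $[0,h]$ and $r^*=r$ requires at least*
$$\max\Big\{\tfrac13(1+hr)^{d-1},\ \tfrac{d-1}{2}\log_2\tfrac1{2\varepsilon}\Big\}$$
*queries.*

Thus, for $\kappa r\le\lambda<1$ and fixed $\varepsilon$, polynomially many queries suffice if and only if $hr=O(\log d/d)$. For $hr=O(1/d)$ and $2^{-d}\le\varepsilon\le1/(4d)$, the complexity is $\Theta(d\log(1/\varepsilon))$, the same as for linear classifiers.

**Theorem 4.** *Let $\alpha\ge1$. Consider the task of finding any adversarial point at distance less than $\alpha r$ from $x$, given that $r^*\le r$.*

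*(a) If $\kappa r>1$, then for $\kappa$-regular boundaries with mean curvature at most $0$ the task requires at least*
$$\tfrac13\exp\Big(\frac{d-1}{8\alpha^2}\Big(1-\frac1{\kappa r}\Big)^2\Big)$$
*queries.*

*(b) There is an absolute constant $C$ such that, for $d\ge C\alpha^3$, the task requires at least $\frac13\exp(d^{1/3}/128)$ queries for boundaries with $\kappa r\le C\alpha^2$ and mean curvature at most $C\alpha^2/(dr)$ in absolute value.*

*Proof.* Both theorems are proved in Appendix G. ∎

Part (a) shows that the constant $1$ in Theorem 1 cannot be raised. Part (b) shows that the bound on squared curvatures in Theorem 2 cannot be dropped, even for two classes.

## 7. Conclusion

Together, the two geometric conditions in [1], low mean curvature and $\kappa r<1$, make a nonconvex classifier essentially as cheap to attack as a linear one. Neither condition is sufficient alone. Below the threshold $\kappa r=1$, the exponential part of the query complexity depends only on the mean curvature.

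Our results concern smooth boundaries, the $\ell_2$ norm and unconstrained queries. We have not tested the attacks or their hypotheses on trained networks. The case $\kappa r=1$ remains open, as does the polynomial gap between Theorems 1 and 3 when $dhr$ is large.

## References

[1] A. Rahmati, S.-M. Moosavi-Dezfooli, P. Frossard, H. Dai. GeoDA: a geometric framework for black-box adversarial attacks. CVPR, 2020.

[2] A. Fawzi, S.-M. Moosavi-Dezfooli, P. Frossard, S. Soatto. Empirical study of the topology and geometry of deep networks. CVPR, 2018.

[3] D. Paiton, D. Schultheiss, M. Kümmerer, Z. Cranko, M. Bethge. The geometry of neural network decision boundaries. arXiv:2611.24557, 2026.

[4] D. Lowd, C. Meek. Adversarial learning. KDD, 2005.

[5] B. Nelson et al. Query strategies for evading convex-inducing classifiers. JMLR 13, 2012.

[6] A. Brieden, P. Gritzmann, R. Kannan, V. Klee, L. Lovász, M. Simonovits. Deterministic and randomized polynomial-time approximation of radii. Mathematika 48, 2001.

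[7] G. Głuch, R. Urbanke. Query complexity of adversarial attacks. ICML, 2021.

[8] J. Chen, M. Jordan, M. Wainwright. HopSkipJumpAttack: a query-efficient decision-based attack. IEEE S&P, 2020.

[9] M. Cheng et al. Sign-OPT: a query-efficient hard-label adversarial attack. ICLR, 2020.

[10] J. Liu, L. Y. Zhang, F. Li, I. Echizen, J. Zhou. Low-cost hard-label adversarial attack with theoretical foundations. arXiv:2601.14300, 2026.

[11] A. Fawzi, S.-M. Moosavi-Dezfooli, P. Frossard. Robustness of classifiers: from adversarial to random noise. NIPS, 2016.

[12] B. Georgiev, L. Franken, M. Mukherjee. Heating up decision boundaries: isocapacitory saturation, adversarial scenarios and generalization bounds. ICLR, 2021.

[13] D. Gilbarg, N. Trudinger. *Elliptic Partial Differential Equations of Second Order*, §14.6. Springer, 1983.

[14] R. Lewis, J. Li, Y. Li. A geometric characterization of a sharp Hardy inequality. J. Funct. Anal. 262, 2012.

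[15] E. Allgower, K. Georg. *Numerical Continuation Methods*. Springer, 1990.

[16] M.-F. Balcan, A. Broder, T. Zhang. Margin based active learning. COLT, 2007.

## Appendix

### A. Geometric preliminaries

In Appendices A–E we have $\kappa=1$. The proof of Theorem 1 uses only boundary points within $D+3$ of $x$, which are covered by its hypothesis.

At a regular point $y$ with normal $w$, the two balls give
$$w\cdot v\ge\tfrac12\|v\|^2\ \Rightarrow\ y+v\in\mathcal A,\qquad w\cdot v<-\tfrac12\|v\|^2\ \Rightarrow\ y+v\notin\mathcal A.\tag{3}$$
For two regular points $y,y'$ with normals $w,w'$, the inner ball at each misses the outer ball at the other. Hence $\|w+w'\pm(y-y')\|\ge2$. Adding the squares of these two inequalities yields
$$\|w-w'\|\le\|y-y'\|.\tag{4}$$
In particular, $|\kappa_i|\le1$.

If $|s(z)|<1$ and $y$ is a nearest boundary point, then $z=y-s(z)w(y)$. The tangent balls at $y$ show that $y$ is unique. The map $(y,t)\mapsto y-tw(y)$ is $C^1$ and stretches the principal directions by $1+t\kappa_i>0$. By the inverse function theorem, $\pi$ is $C^1$.

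It follows that $s$ is $C^2$ with $\nabla s=-w$, and that its Hessian has eigenvalues $0$ and $\kappa_i/(1+s\kappa_i)$. Thus
$$\Delta s=\sum_i\frac{\kappa_i}{1+s\kappa_i}=\sum_i\kappa_i-s\sum_i\frac{\kappa_i^2}{1+s\kappa_i}.\tag{5}$$
For $0\le s<1$, the function $k\mapsto k/(1+sk)$ is increasing and concave on $[-1,1]$. Jensen's inequality gives (1).

Finally, let $0\le b\le s=s(z)<1$, let $w=w(z)$, and let $u$ be a unit vector. The outer ball at $\pi(z)$ has center $z-(1-s)w$, and
$$\|(1-s)w+bu\|^2=(1-s+b)^2-(1-s)b\|u-w\|^2.$$
Using $\sqrt{X^2-Y}\le X-Y/(2X)$ with $X=1-s+b\le1$, we obtain
$$s(z+bu)\ge1-\|(1-s)w+bu\|\ge s-b+\tfrac12(1-s)b\|u-w\|^2.\tag{6}$$

### B. Proof of Lemma 1

Let $b=Mw$. Then $\|b\|^2=\beta^2(w\cdot u)^2+\|w-(w\cdot u)u\|^2$, so $\beta\le\|b\|\le\sqrt2\beta$. Put $Z_i=b\cdot\xi_i/\|b\|$.

Apply (3) at $y^\circ$ with $v=y-y^\circ+\sigma M\xi_i$. It shows that $\rho_i=\operatorname{sign}Z_i$ unless
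$$|Z_i|\le t^2(2+\|\xi_i\|^2),\qquad t=\sqrt{\sigma/\beta}.$$
This exception requires $|Z_i|\le t$ or $2+\|\xi_i\|^2\ge1/t$. Its probability is therefore at most $(d+3)t=\delta/(2N)$. So with probability at least $1-\delta/2$, all $N$ signs agree.

Define $e$ by
$$\frac{\sqrt{\pi/2}}{N}\sum_i\operatorname{sign}(Z_i)\,\xi_i=\frac b{\|b\|}+e.$$
The component of $e$ along $b$ is $\sqrt{\pi/2}\,N^{-1}\sum_i|Z_i|-1$. Its component in $b^\perp$ is a standard Gaussian vector multiplied by $\sqrt{\pi/(2N)}$. By Gaussian concentration, $\|e\|\le\zeta/4$ with probability at least $1-\delta/2$.

On both events, $\hat w$ is the direction of $w+\|b\|M^{-1}e$, where
$$M^{-1}e=\big(e-(e\cdot u)u\big)+(e\cdot u)u/\beta.$$
The component of $u$ orthogonal to $w$ has norm at most $\beta$. Hence $w+\|b\|M^{-1}e$ has a component of norm at most $2\beta\|e\|$ orthogonal to $w$, and a component at least $1-\sqrt2\|e\|\ge1/2$ along $w$. Its angle with $w$ is at most $4\beta\|e\|\le\zeta\beta$. ∎

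### C. Proof of Lemma 2

Write $s=s(z)\le1-g$. Let $y_k^\circ$ be the boundary point located in iteration $k$, with normal $w_k$. Put $r_k=\|y_k^\circ-z\|$ and $e_k=r_k-s$.

**Distance controls the normal.** Applying (3) at $\pi(z)$ gives
$$r_k^2=\|y_k^\circ-\pi(z)+sw(z)\|^2\ge(1-s)\|y_k^\circ-\pi(z)\|^2+s^2.$$
Together with (4), this shows that whenever $r_k\le1$,
$$\|w_k-w(z)\|\le\sqrt{2e_k/g}.\tag{7}$$

**One iteration.** Suppose $r_k\le1-g/2$, and put $t=r_k-w_k\cdot(y_k^\circ-z)\ge0$. The outer ball at $y_k^\circ$ gives
$$s\ge1-\sqrt{(1-r_k)^2+2t}\ge r_k-\frac t{1-r_k},$$
so $t\ge ge_k/2$. The center $o=y_k^\circ+w_k$ of the inner ball satisfies
$$\|o-z\|=\sqrt{(1+r_k)^2-2t}\le1+r_k-t/2.$$

Suppose the new endpoint $y_k+u_k$ is within $\eta_k<1$ of $o$. The segment from $z$ to this endpoint enters the inner ball at distance at most $\|o-z\|-\sqrt{1-\eta_k^2}$ from $z$. Beyond that point it contains no boundary points. Consequently,
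$$e_{k+1}\le(1-g/4)e_k+\eta_k^2.\tag{8}$$

**Induction.** We claim that, as long as the estimates succeed, $e_k\le E_k$, $r_k\le1-g/2$, and Lemma 1 applies with $\beta_k$. This holds for $k=0$.

If it holds up to $k$, then $\|u_k-w_k\|\le\zeta\beta_k\le(g/8)\sqrt{E_k}$. By (7), $\|u_k-w(z)\|\le2\sqrt{E_k/g}$. Since $\sigma_k^2\le\zeta\beta_k$, we may take $\eta_k=(g/4)\sqrt{E_k}$. Then (8) gives $e_{k+1}\le E_{k+1}$, and also
$$r_{k+1}\le r_0+\sum_{i\le k}\eta_i^2\le1-g/2.$$
Finally,
$$\|u_k-w_{k+1}\|\le2\sqrt{E_k/g}+\sqrt{2E_{k+1}/g}\le4\sqrt{E_{k+1}/g},$$
so $u_k$ is a valid prior for the next iteration. This proves the claim.

We conclude that $\|y_k-z\|\le s+E_k+\sigma_k^2\le s+2E_k$. Each estimate costs $O(d+\log(1/\delta))$ queries. Each segment has length at most $2$, so its bisection costs $O(k+\log(d/\delta))$ queries. A union bound over the estimates finishes the proof. ∎

### D. Proofs of Lemmas 3, 4 and 5

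If $s(x)\le a$, then $T=0$ and Lemmas 3 and 4 are immediate. For those two lemmas we therefore assume $x\in U$. Note that $p\ge g^22^{-d}$.

**Proof of Lemma 3.** Define
$$\varphi(s)=(1+hs)^{-(d-2)},\qquad \psi(s,t)=(1-3g-s)^2-t,\qquad b(s)=\frac{H}{2(1+hs)},$$
and let $F=\varphi\psi$. Differentiation gives
$$\tfrac12\varphi''+b\varphi'=0,\qquad \psi_t+\tfrac12\psi_{ss}=0,\qquad \varphi'+b\varphi=-\frac{(d-3)h}{2(1+hs)}\,\varphi\le0.$$
Where $0\le s\le1-3g$ and $\psi\ge0$, we have $\psi_s\le0$ and $F_s\le0$. So (1) implies
$$F_t+\tfrac12F_{ss}+\tfrac12F_s\Delta s\ \ge\ F_t+\tfrac12F_{ss}+bF_s\ =\ \psi_s(\varphi'+b\varphi)\ \ge\ 0.$$

Stop $B$ when $s(B_t)=a$, or $\psi(s(B_t),t)=0$, or $\|B_t-x\|=D$. This happens no later than $T$, since $\psi$ vanishes before $s$ reaches $1-3g$ and before $t$ reaches $1$. In the first case, the stopping time equals $T$.

Since $\|\nabla s\|=1$, Itô's formula shows that the stopped process $F(s(B_t),t)$ is a submartingale with values in $[0,1]$. Its initial value is at least $p$, because $s(x)\le r=1-4g$. Therefore
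$$p\le\mathbb P(s(B_T)\le a)+\mathbb P\Big(\sup_{t\le1}\|B_t-x\|\ge D\Big).$$
Doob's inequality for $\exp(\|B_t-x\|^2/4)$ bounds the last term by $2^{d/2}e^{-D^2/4}$. This is at most $p/4$ when $D=C\sqrt d$ with $C$ large enough. ∎

**Proof of Lemma 4.** On $U$, define the nonnegative function
$$V=\frac{H-\Delta s}{s}+\frac1{s^2}+H^2.$$
We show that the path accumulates little of $V$, and that each change of normal uses a fixed amount in expectation.

*Total amount.* From $H/s\le1/(2s^2)+H^2/2$ we get
$$\Delta\log s=\frac{\Delta s}{s}-\frac1{s^2}\le-\tfrac12V+H^2.$$
Since $T\le1$ and $a\le s(B_t)\le1$ up to time $T$, Itô's formula gives
$$\mathbb E\int_0^TV(B_t)\,dt\le4\log(1/a)+2H^2.\tag{9}$$

*Epochs.* Let $t_0=0$. Let $t_{k+1}$ be the minimum of $T$ and the first time $t>t_k$ at which
$$|s(B_t)-s(B_{t_k})|=s(B_{t_k})/4\quad\text{or}\quad\|w(B_t)-w(B_{t_k})\|=g/4.$$
Let $J$ be the number of $k\ge1$ with $t_k<T$. The $J+1$ nonempty epochs $[t_k,t_{k+1})$ partition $[0,T)$, and normals within one epoch differ by at most $g/2$.

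*Cost of an epoch.* Condition on the path up to a time $t_k<T$. Write $s_0=s(B_{t_k})$ and $w_0=w(B_{t_k})$. We compare each point $z$ with its translate $z'=z+s_0w_0/2$ through
$$G(z)=\frac{s(z')-s(z)+s_0/2}{s_0}+\Big(\frac{s(z)}{s_0}-1\Big)^2.$$
At the start of the epoch, $G=0$. During the epoch $s(z)\ge3s_0/4$, so (6) applies and yields
$$G(z)\ge\tfrac{3g}{4}\|w(z)-w_0\|^2+\Big(\frac{s(z)}{s_0}-1\Big)^2.$$
Thus $G\ge0$ throughout the epoch, and $G(B_{t_{k+1}})\ge c_1:=3g^3/64$ if $t_{k+1}<T$.

Since $s$ is $1$-Lipschitz and $s(z+s_0w(z)/2)=s(z)-s_0/2$, during the epoch we have
$$s_0/4\le s(z')\le s(z)-s_0/2+gs_0/8<1.$$
So $G$ is $C^2$ near these points, and $\Delta s(z')\le H$ by (1). Using also $|\Delta s|\le H+(H-\Delta s)$, we find at $z$ that
$$\Delta G\le\frac{H-\Delta s}{s_0}+\frac2{s_0^2}+\frac{H+(H-\Delta s)}{2s_0}\le\frac{3(H-\Delta s)}{2s_0}+\frac{9}{4s_0^2}+\frac{H^2}4\le4V.$$
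The last step uses $1/s_0\le5/(4s)$. Itô's formula now gives
$$c_1\,\mathbb P(t_{k+1}<T)\le2\,\mathbb E\int_{t_k}^{t_{k+1}}V(B_t)\,dt.$$

*Tail bound.* Sum over $k$ and use (9). Since $H\le d$, we have $\log(1/a)\le C\log d$. Hence $\mathbb EJ\le\mu$ for an integer $\mu\le C(\log d+H^2)$.

The same argument, started at any $t_k<T$, bounds the conditional expectation of $J-k$ by $\mu$. Repeated use of Markov's inequality then gives $\mathbb P(J\ge2\mu l)\le2^{-l}$. Take $l=\lceil\log_2(4/p)\rceil\le C(1+H)$, and choose the constant in $m$ so that $m\ge2\mu l+1$. ∎

**Proof of Lemma 5.** Let $\ell=t'-T\in[\tau,2\tau)$. Extend $w$ by a fixed unit vector where it is undefined. By Lévy's characterization,
$$W_v=-\int_T^{T+v}w(B_t)\cdot dB_t$$
is a standard Brownian motion, independent of the past.

Consider the event that $|W_v+5av/\ell|\le a$ for all $v\le\ell$. Since $a/\sqrt\ell\in[2^{-1/2},1]$, Brownian scaling shows that its probability is at least a positive absolute constant, which we call $2c_0$. By Doob's inequality, $B$ moves farther than $g$ from $B_T$ during $[T,t']$ with probability at most $2\tau d/g^2$. Choose the constant in $\tau$ small enough that
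$$2\tau d/g^2\le c_0,\qquad a\le g,\qquad H\sqrt\tau+8d\tau\le1.$$
With probability at least $c_0$, the event for $W$ holds and $B$ stays within $g$ of $B_T$.

In that case $X_v=s(B_{T+v})$ satisfies $|X_v|\le1/4$ and
$$X_v=X_0+W_v+\tfrac12\int_T^{T+v}\Delta s(B_t)\,dt.$$
By (5), $\Delta s\le H+8da$ while $X_v\ge-4a$. Over any time interval on which $X_v\ge-4a$, the drift therefore adds at most $\tau(H+8da)\le a$.

If $X$ never goes below $-4a$, then $X_\ell\le a-4a+a<0$. Otherwise, either $X_\ell\le-4a$, or $X$ stays above $-4a$ after a last visit at some time $v$. In the latter case $W_\ell-W_v\le2a$, so $X_\ell\le-4a+2a+a<0$. In all cases $B_{t'}\in\mathcal A$. ∎

### E. Proof of Theorem 1

**A good walk.** The events of Lemmas 3 and 4 depend only on the path up to $T$. So the events of all three lemmas hold together with probability at least $c_0p/2$.

The probability that one of the $n$ steps is longer than $g$ is at most $n2^{d/2}e^{-g^2/(4\tau)}$. Since $n\le4/\tau$, $1/\tau\ge d/c$ and $p\ge g^22^{-d}$, this is at most $c_0p/4$ for small $c$. Call the walk *good* if the three events hold and all steps have length at most $g$. A walk is good with probability at least $c_0p/4$.

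On a good walk, the index $j$ exists and $j\tau\le t'$. Each $z_i$ with $i<j$ is clean. Those with $i\tau<T$ lie in $U$. There is at most one other, and it has $s(z_i)\le a+g$. Thus $0<s(z_i)\le1-3g$ for all $i<j$. By Lemma 4, these indices split into at most $m$ blocks of consecutive indices, within each of which the normals $w(z_i)$ differ by at most $g/2$.

**The backward pass.** Accuracy $g/2$ needs a constant number of iterations of Descent. Take $\delta=c/m$, so that a call satisfying the hypothesis of Lemma 2 fails with probability at most $1/(2m)$. Since $m\le Cd^3$, each call costs $O(d)$ queries.

Suppose the walk is good and no such call fails. The first call satisfies the hypothesis, because $\|z_j-z_{j-1}\|\le g$. After index $i$ is processed, the point $y=z_i+(1-2g)u$ is adversarial, either by the query just made or by (2). It lies within $1-g$ of $z_{i-1}$, so a call at the next index also satisfies the hypothesis.

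After a call at index $i$, the vector $u$ is within $g$ of every normal in the block of $i$. By (2), no further call occurs in that block. The trial therefore makes at most $m$ calls, and it ends with an adversarial point at distance $1-2g$ from $x$.

**Success probability.** Each trial passes the test in Step 3 with probability at least $c_0p/8$. Among $\lceil16/(c_0p)\rceil$ trials, one passes with probability at least $1-e^{-2}$.

Whenever a trial passes, good or not, the final call satisfies the hypothesis of Lemma 2. It needs $k\le C\log(1/\varepsilon)\le Cd$ iterations. With $\delta=1/(6(k+1))$, it fails with probability at most $1/6$ and costs $O(d\log(1/\varepsilon))$ queries. The total failure probability is at most $e^{-2}+1/6<1/3$.

**Cost.** Apart from the final call, a trial uses at most
$$2n+1+Cmd\le C(1+H)^3d\log d$$
queries. There are at most $C(1+hr)^d$ trials, and $H\le2dhr$. ∎

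### F. Proof of Theorem 2

Here all constants are absolute. Rescale so that $r=1$, and put $R=1/K$ and $\varepsilon'=\min\{\varepsilon,R\}/2$. Let $\eta=c\,(\varepsilon/(K\log2L))^C$, with $c$ small and $C$ large. Set
$$t_*=\frac{\eta^2}{8\log(24L/\eta)},\qquad n=\lceil Cd/\eta\rceil,\qquad \sigma=\frac{\eta^2}{Kd}.$$

The attack runs $\lceil Ce^{4/t_*}\rceil$ trials and returns the closest adversarial point that it queried. A trial has four steps.

1. Query $z_i=B_{it_*/n}$ for $i\le n$, where $B$ is a Brownian motion from $x$. Let $z_j$ be the first adversarial point, and abandon the trial if there is none.
2. Bisect $[z_{j-1},z_j]$ to get a point $y$ within $\sigma^2$ of some $y^\circ\in\mathcal B$ on this segment.
3. Query $y+\sigma\xi_i$ for $N=\lceil Cd/\varepsilon'^2\rceil$ standard Gaussian vectors $\xi_i$. Let $u$ be the direction of $\sum_i\rho_i\xi_i$.
4. Query $x+\theta u$ for all multiples $\theta$ of $\varepsilon'$ in $[0,2]$.

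The total cost has the stated form. It remains to show that a trial succeeds with probability at least $e^{-4/t_*}/8$.

**A favorable event.** Let $w^*$ be the unit vector from $x$ towards a nearest adversarial point, and put $q(\theta)=x+\theta w^*$. Let $s_k$ be the signed distance for $\mathcal A_k$.

Choose an odd $C^2$ function $\chi$ that is the identity on $[0,R/4]$ and constant on $[R/2,\infty)$, with $0\le\chi'\le1$ and $|\chi''|\le8K$. By (5), $|\Delta s_k|\le2K$ where $|s_k|\le R/2$. Hence $F_k=\chi\circ s_k$ is $C^2$ and $1$-Lipschitz, with $|\Delta F_k|\le10K$.

Let $\mathbb Q$ be the law under which $W_t=B_t-q(2t/t_*)$ is a standard Brownian motion. Let $\mathcal E$ be the event that all steps $\|z_i-z_{i-1}\|$ are at most $\eta$ and
$$|F_k(q(\theta)+W_t)-F_k(q(\theta))|\le2\eta\quad\text{for all }k,\ \theta\in[0,2],\ t\le t_*.\tag{10}$$

For fixed $k$ and $\theta$, the difference in (10) is a martingale with quadratic variation at most $t_*$, plus a drift of size at most $5Kt_*\le\eta/2$. Its absolute value ever exceeds $\eta$ with probability at most $2e^{-\eta^2/(8t_*)}$. Take a union bound over $k$ and over a grid of at most $3/\eta$ values of $\theta$ with spacing at most $\eta$. The Lipschitz property then gives (10) with $\mathbb Q$-probability at least $3/4$.

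Some step is too long with $\mathbb Q$-probability at most $n2^{d/2}e^{-n/16}\le1/4$. Thus $\mathbb Q(\mathcal E)\ge1/2$. The Cameron–Martin formula gives $\mathbb E(d\mathbb Q/d\mathbb P)^2=e^{4/t_*}$. By Cauchy–Schwarz, $\mathbb P(\mathcal E)\ge e^{-4/t_*}/4$. We assume $\mathcal E$ from now on.

**All nearby normals are close to $w^*$.** We have $s_k(q(\theta))\ge r^*-\theta$ for every $k$ and $\theta\ge0$. For a class containing $q(r^*)$, equality holds when $|\theta-r^*|<R$. By (10), the index $j$ exists, and $\theta_j=2j/n$ satisfies $|\theta_j-r^*|\le3\eta$.

Let $b=R/8$. Apply (10) at $\theta=\theta_j-b$, which is nonnegative because $r^*\ge1/2$. Since $\|y^\circ-z_j\|\le\eta$, we obtain
$$s_k(y^\circ-bw^*)\ge b-6\eta>0\quad\text{for every }k.$$
Call class $k$ *near* if $s_k(y^\circ)\le\eta$, and in that case put $w_k=-\nabla s_k(y^\circ)$. Its inner ball gives
$$s_k(y^\circ-bw^*)\le\eta+\|bw^*+Rw_k\|-R\le\eta+b-\tfrac b4\|w_k-w^*\|^2.$$
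Therefore $\|w_k-w^*\|^2\le224K\eta$ for every near class.

**Estimation at a junction.** All $s_k(y^\circ)$ are nonnegative, and at least one is zero. Let $v=y-y^\circ+\sigma\xi$, with $\xi$ standard Gaussian. By Markov's inequality, $\|v\|\le\eta$ except with probability at most $2\eta$. In that case only near classes can contain $y^\circ+v$, and for them
$$|s_k(y^\circ+v)-s_k(y^\circ)+w_k\cdot v|\le K\|v\|^2.$$
So the answer $\rho$ equals $\operatorname{sign}(w^*\cdot\xi)$ provided that
$$|w^*\cdot\xi|>Y:=\max_{k\text{ near}}|(w_k-w^*)\cdot\xi|+\sigma+K\|v\|^2/\sigma.$$

We have $\mathbb EY\le C\sqrt{K\eta\log2L}$. Splitting at the threshold $\sqrt{\mathbb EY}$ shows that $\rho\ne\operatorname{sign}(w^*\cdot\xi)$ with probability $\delta\le C(K\eta\log2L)^{1/4}$. By Cauchy–Schwarz,
$$\big\|\mathbb E[\rho\xi]-\sqrt{2/\pi}\,w^*\big\|\le2\sqrt\delta.$$
The sample mean has mean squared error at most $d/N$. With our choices of $\eta$ and $N$, it follows that $\|u-w^*\|\le\varepsilon'/4$ with probability at least $1/2$.

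Step 4 queries some $\theta\in[r^*+\varepsilon',r^*+2\varepsilon']$. The point $q(\theta)$ lies at depth at least $\varepsilon'$ in the inner ball at $q(r^*)$, and $x+\theta u$ is within $\varepsilon'/2$ of it. Hence $x+\theta u$ is an $\varepsilon$-minimal example. ∎

### G. Proofs of Theorems 3 and 4

Take $x=0$. If $\theta$ is uniform on the unit sphere of $\mathbb R^n$, with $n\ge2$, and $e$ is a unit vector, then
$$\mathbb P(\theta\cdot e\ge t)\le\tfrac12(1-t^2)^{(n-1)/2}\le\tfrac12e^{-(n-1)t^2/2}\qquad(0\le t\le1).\tag{11}$$
To see this, substitute $\sin\phi=\sqrt{1-t^2}\sin\phi'$ in the cap integral $\int\sin^{n-2}\phi\,d\phi$.

**Hiding principle.** Let $\mathcal A_\theta\supseteq\mathcal A_0$ be a random instance in which every successful output lies in $\mathcal A_\theta\setminus\mathcal A_0$. Suppose each fixed point lies in this difference with probability at most $1/(2X)$, where $X\ge1$. Then at least $X/3$ queries are needed.

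Indeed, fix the randomness of an attack with $N$ queries and run it on $\mathcal A_0$. It can succeed on $\mathcal A_\theta$ only if one of these $N$ queries, or its output, lies in the difference. Thus $2/3\le(N+1)/(2X)$, which gives $N\ge X/3$.

**Proof of Theorem 3.** First take the halfspaces $\mathcal A_\theta=\{y:\theta\cdot y\ge r\}$. A fixed output $y$ is $\varepsilon$-minimal only if $\theta\cdot y/\|y\|\ge1/(1+\varepsilon)$. By (11), this has probability at most $\frac12(2\varepsilon)^{(d-1)/2}$. With its randomness fixed, an attack with $N$ queries has at most $2^N$ possible outputs. This gives the second term, and also settles the case $h=0$.

For $h>0$, let $\mathcal A_\theta$ be the ball of radius $1/h$ centered at $(r+1/h)\theta$, and let $\mathcal A_0=\emptyset$. The boundary is $\kappa$-regular with mean curvature $h$. Every point of the ball makes an acute angle with $\theta$ whose sine is at most $1/(1+hr)$. By (11), the hiding principle applies with $X=(1+hr)^{d-1}$. ∎

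**Proof of Theorem 4(a).** Put $R=1/\kappa$, $\gamma=r-R>0$ and $b=\alpha r-R$. Choose a smooth convex function $\phi\ge0$ that vanishes on $(-\infty,\gamma/2]$ and has $\phi(\gamma)\ge b^2$. Define
$$P_\theta=\{y:\|y\|^2+\phi(\theta\cdot y)\le b^2\},\qquad \mathcal A_\theta=\{y:\operatorname{dist}(y,P_\theta)\ge R\}.$$
The clean region is the open $R$-neighborhood of a smooth convex body. Its boundary is smooth and $\kappa$-regular, with all $\kappa_i\le0$. Since $\theta\cdot y\le\gamma$ on $P_\theta$, the point $r\theta$ is adversarial.

Let $\mathcal A_0=\{y:\|y\|\ge\alpha r\}$, which is contained in $\mathcal A_\theta$. If $\|y\|<\alpha r$ and $\theta\cdot y\le\gamma/2$, then the projection of $y$ onto the ball of radius $b$ lies in $P_\theta$, so $y$ is clean. Hence $y\in\mathcal A_\theta\setminus\mathcal A_0$ forces $\theta\cdot y/\|y\|>\gamma/(2\alpha r)$. The claim follows from (11) and the hiding principle. ∎

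**Proof of Theorem 4(b).** Rescale so that $r=1$, and put $S=d^{1/3}$. Write $y=(p,q)$ with $p\in\mathbb R^{\lceil d/2\rceil}$ and $q\in\mathbb R^{\lfloor d/2\rfloor}$. Let $\theta$ be a uniform unit vector in the first factor.

Fix smooth functions $\psi,\chi$ with values in $[0,1]$. Take $\psi$ nondecreasing, equal to $0$ on $(-\infty,1/2]$ and to $1$ on $[1,\infty)$. Take $\chi$ equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. Define
$$f(y)=\|p\|^2-\|q\|^2-\alpha^2+\alpha^2\psi(\theta\cdot p)\,\chi(\|y\|/S),$$
and set $\mathcal A_\theta=\{f\ge0\}$ and $\mathcal A_0=\{\|p\|^2-\|q\|^2\ge\alpha^2\}$. Then $f(\theta,0)=1$, so $r^*\le1$, while $\mathcal A_0$ is at distance $\alpha$ from the origin.

On $\{f=0\}$ we have $\|y\|\ge1/2$. Differentiating $\psi$ adds a nonnegative multiple of $(\theta,0)$ to $(2p,-2q)$, and does so only when $\theta\cdot p>0$. This cannot reduce the norm. Differentiating $\chi$ adds a vector of norm at most $C\alpha^2/S$, and does so only when $\|y\|\ge S$. For $d\ge C\alpha^3$, it follows that $\|\nabla f\|\ge\|y\|\ge1/2$ on the boundary.

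The Hessian of $f$ has operator norm at most $C\alpha^2$ everywhere. By Taylor's theorem, the boundary is therefore $C\alpha^2$-regular.

The quadratic part of $f$ has Laplacian $0$ or $2$. Hence
$$|\Delta f|\le C\alpha^2\big(1+dS^{-2}\mathbf 1_{\|y\|\ge S}\big),$$
and on the boundary
$$\Big|\sum_i\kappa_i\Big|=\frac{|\Delta f-w^T(\nabla^2f)w|}{\|\nabla f\|}\le C\alpha^2(1+dS^{-3})=2C\alpha^2.$$
This is the required bound on the mean curvature.

Finally, $y\in\mathcal A_\theta\setminus\mathcal A_0$ forces $\|y\|\le2S$ and $\theta\cdot p>1/2$. Since $\lceil d/2\rceil-1\ge d/4$, inequality (11) bounds the probability of this event by
$$\tfrac12\exp\big(-d/(128S^2)\big)=\tfrac12\exp(-d^{1/3}/128).$$
The hiding principle completes the proof. ∎
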